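# Measure Before You Skip: Near-Optimal Prediction of Gradient Descent on Convex Losses with an Unknown Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive optimizers try to locate the end of $K$ updates on one batch from a few probes, fitting a separate trend to each coordinate. We determine what this costs on losses for which such trends make sense. Let the loss be smooth and convex, with Hessian everywhere within a known factor $\kappa$ of one unknown diagonal matrix. We give a randomized method that predicts the $K$-th gradient descent iterate in dimension $d$ from $O(\kappa\log(dK)\log\log K)$ exact gradients, for any fixed relative error and failure probability. The loss need not be quadratic, and the bound also holds for unknown one-sided matrix scalings. We then prove that every randomized method needs $\Omega(\kappa\log K)$ queries when $\kappa$ exceeds an absolute constant, $K\ge\kappa^3$, and $d$ is a suitable polynomial in $K$. In that regime the bounds match up to $\log\log K$. The saving in $K$ is therefore exponential, but no fixed budget suffices. With a known scaling, $\sqrt\kappa$ replaces $\kappa$, so having to learn the scaling cancels the benefit of acceleration. We prove the same separation for strongly convex minimization.

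## 1 Introduction

When batches are expensive, training often takes many updates on each one and keeps only the last iterate. PrePO (Swapnil et al., 2026) tries to reach that iterate without visiting the others. It compares two optimizer motions, coordinate by coordinate in its AdamW form, and continues the observed trend for $K$ steps. It uses three backward passes whatever $K$ is.

Its authors also show that two probes alone cannot bound the error, so some structure is needed. The natural structure is the one behind per-coordinate step sizes: the loss is badly conditioned mainly because its parameters live on different, unknown scales. **If rescaling the parameters would make the loss well conditioned, how many gradients does it take to predict $K$ steps?**

We answer this for gradient descent on smooth convex losses with exact gradients. Let $\kappa$ be a known bound on the condition number after the best rescaling. Our method, CalSkip, measures the scales with random probes and then covers the trajectory in logarithmically many jumps. At fixed accuracy and confidence, it uses $O(\kappa\log(dK)\log\log K)$ gradients. For large $\kappa$, $K\ge\kappa^3$, and a dimension polynomial in $K$, no method can improve this by more than a factor $O(\log\log K)$.

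## 2 Related Work

Lookahead (Zhang et al., 2019) executes all its inner steps. On quadratics, polynomial approximation reproduces $K$ steps with about $\sqrt K$ gradients, and rational approximation reduces matrix exponentials to a few linear solves (Sachdeva and Vishnoi, 2014). Recent work bounds what extrapolation (Liu, 2026) and scalar step schedules (Ma and Chen, 2026) can add to the convergence rate of gradient descent. Our target is the iterate itself. Our analysis of the jumps is a discrete version of the energy estimate of Nochetto et al. (2000) for implicit Euler steps.

**Competing with the best scaling.** For minimization with an unknown diagonal scaling, multidimensional backtracking converges with effective condition number $O(\sqrt d\,\kappa)$ (Kunstner et al., 2023). Online scaling reaches $\kappa$ asymptotically (Gao et al., 2024). Unlike our method, neither needs a bound on $\kappa$. For an explicitly given matrix, scaling by its diagonal achieves $\kappa^2$, and a near-optimal scaling can be computed (Jambulapati et al., 2023).

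Estimating curvature from random probes is an established idea. See Bekas et al. (2007) for diagonals, Bradley and Murray (2011) for repeated rescaling, and Li (2018) for structured preconditioners. Our contribution here is a guarantee with logarithmic dependence on $d$ and no bound on how fast the Hessian changes.

Our lower bound starts from Nesterov's (2004) chain and flattens its links near zero, as Woodworth and Srebro (2016) do. Their random rotation would destroy a diagonal scaling, so the chain must be hidden differently.

*Table 1: Targets and costs. Prediction costs are at fixed relative error, and $\tau$ is the relative suboptimality.*

| Family | Aims at | Setting | Gradients |
|---|---|---|---|
| Polynomial approximation | $K$ steps | convex quadratic | $\tilde O(\sqrt K)$ |
| PrePO | $K$ steps | error depends on unobserved residuals | 3 |
| Multidimensional backtracking | minimizer | unknown diagonal scaling | $O(\sqrt d\,\kappa\log\frac1\tau)$, plus backtracks |
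| Online scaling | minimizer | unknown diagonal scaling | $O(\kappa\log\frac1\tau)$ as $\tau\to0$ |
| **CalSkip** | $K$ steps | Assumption 1 | $O(\kappa\log(dK)\log\log K)$ |

## 3 Background: Same-Batch Updates and Hidden Scales

A fixed batch defines a loss $f$ and a trajectory $\theta_{n+1}=\theta_n-\eta\nabla f(\theta_n)$. Replacing $f$ by $\eta f$, we take $\eta=1$. A predictor may query $\nabla f$ anywhere, and its cost is the number of queries. Its output $\hat\theta$ is *$\varepsilon$-accurate* if
$$\|\hat\theta-\theta_K\|\le\varepsilon\|\theta_K-\theta_0\|.$$
This is the error measure of the prediction experiments in Swapnil et al. (2026).

The $d$ parameters are arranged in matrix blocks $\Theta_j\in\mathbb R^{a_j\times b_j}$ with $b_j\le a_j$. A *scaling* is an operator $D:(\Theta_j)_j\mapsto(\Theta_jB_j)_j$ with every $B_j\succ0$. With $1\times1$ blocks, this is a positive diagonal matrix, the kind of preconditioner AdamW uses. Larger blocks give one-sided matrix preconditioners, the kind implicit in Muon.

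**Assumption 1 (Hidden scaling).** *The loss $f$ is $C^2$ with $0\preceq\nabla^2f\preceq I$, and some scaling $D$ satisfies*
$$D/\kappa\ \preceq\ \nabla^2f(\theta)+I/K\ \preceq\ D\qquad\text{for all }\theta. \tag{1}$$
*The predictor knows $\theta_0$, $K$, $\kappa$, and the block shapes, but not $D$.*

The shift $I/K$ only weakens the requirement: if the unshifted Hessian satisfies these bounds, then (1) holds with $D+I/K$. Every loss with $0\preceq\nabla^2f\preceq I$ satisfies (1) with $\kappa=K+1$, so we assume $\kappa\le K+1$.

## 4 Motivation: Choose the Probes Before Reading the Trend

A predictor that stays in the span of its gradients gains nothing from Assumption 1. Nesterov's hard quadratic has $\kappa=1$ in its eigenbasis, yet it forces such predictors to use $\Omega(\sqrt K)$ queries. Treating coordinates separately, as PrePO does, escapes this barrier.

The difficulty is interference between coordinates. On a quadratic with Hessian $H$, a trend fitted along a move $v$ reads the curvature of coordinate $i$ as $(Hv)_i/v_i$. Take
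$$H=\begin{pmatrix}1&\sqrt s/2\\ \sqrt s/2&s\end{pmatrix},\qquad v=(1,1),\qquad s\ll1.$$
Rescaling gives $H$ condition number three, but the reading for the second coordinate is about $\sqrt s/2$ instead of $s$.

This reading is still halfway to the truth on a logarithmic scale. We can therefore rescale by it and probe again. Random probes keep the interference from growing with the dimension.

## 5 CalSkip: Calibrate, Jump, then Correct

### 5.1 Calibrate: Learn the Scales from Random Probes

Let $F=f+\|\cdot\|^2/(2K)$. The method keeps a scaling $\hat D$, with blocks $\hat B$, and a number $r\ge\kappa$ such that $D\preceq\hat D\preceq rD$.

One round works with $\hat F(X)=F(\theta_0+\hat D^{-1/2}X)$. It draws $M$ independent pairs $G,G'$ of standard Gaussian parameter vectors and computes $Y=\nabla\hat F(G)-\nabla\hat F(G')$ for each pair. For an $a\times b$ block, stack the $M$ values of $G$ and $Y$ into matrices $\mathbf G,\mathbf Y\in\mathbb R^{p\times b}$, where $p=Ma$. With $\alpha=\sqrt{r/\kappa}$, the update is
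$$
\begin{aligned}
S&=\frac1p\Big[\tfrac12(\mathbf G^\top\mathbf Y+\mathbf Y^\top\mathbf G)+\alpha\,\mathbf Y^\top\mathbf Y\Big],\\
\hat B&\leftarrow\hat B^{1/2}(8\kappa S+I/\alpha)\hat B^{1/2},\qquad r\leftarrow162\sqrt{\kappa r}.
\end{aligned}\tag{2}
$$
The first part of $S$ is the measured trend. The second is a margin that grows with the observed interference.

### 5.2 Jump and Correct: Replace Many Steps by One Solve

Put $\gamma=\varepsilon/4$ and $n_0=0$, and define
$$k_j=\min\{1+\lfloor\gamma n_j\rfloor,\ K-n_j\},\qquad n_{j+1}=n_j+k_j. \tag{3}$$
This reaches $n_J=K$ after $J=O(\varepsilon^{-1}\log K)$ jumps. Starting from $\hat x_j$, jump $j$ approximately minimizes
$$\Phi_j(y)=f(y)+\frac{\|y-\hat x_j\|^2}{2(k_j-1)}$$
and then takes one real gradient step.

> **Algorithm 1: CalSkip with accuracy $\varepsilon$ and failure probability $\delta$.**
>
> 1. **Calibrate.** Set $\hat D=\kappa(1+1/K)I$ and $r=\kappa(K+1)$. Apply (2) for $\lceil\log_2\log_2(K+1)\rceil$ rounds with $M=\lceil C\kappa\log(dK/\delta)\rceil$. If some $\hat B$ is not positive definite, stop and return $\theta_0$.
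> 2. Set $\hat x_0=\theta_0$. For $j=0,\dots,J-1$:
>    - **Jump.** If $k_j=1$, put $\hat y_j=\hat x_j$. Otherwise obtain $\hat y_j$ by running $\lceil C\kappa\log(J/\varepsilon)\rceil$ steps of Nesterov's method on $\Phi_j$, from $\hat x_j$, in the metric $\hat D+I/(k_j-1)$.
>    - **Correct.** Put $\hat x_{j+1}=\hat y_j-\nabla f(\hat y_j)$.
> 3. Return $\hat\theta=\hat x_J$.

Here and below, $c$ and $C$ denote positive absolute constants.

## 6 Prediction Cost and Optimality Guarantees

Under Assumption 1, Theorem 1 shows that CalSkip is $\varepsilon$-accurate with probability at least $1-\delta$ after
$$O\Big(\kappa\Big(\log\frac d\delta+\frac{\log K}{\varepsilon}\Big)\log\frac{\log K}{\varepsilon}\Big) \tag{4}$$
gradients. If $D$ is known, calibration is unnecessary and $\sqrt\kappa$ replaces $\kappa$.

Theorem 2 shows that the linear dependence on $\kappa$ and the logarithm of $K$ are both necessary. For $\kappa\ge C$ and $K\ge C\kappa^2$, in a dimension at most $K^{46}$, every randomized predictor needs
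$$\Omega\big(\kappa\log(K/\kappa^2)\big)$$
queries to be $\frac12$-accurate with probability above $1/10$. This holds even if queries also return values and Hessians. For $K\ge\kappa^3$, it matches (4) up to $\log\log K$.

Corollary 2 gives the corresponding statement for strongly convex minimization. After calibration, $O(\kappa\log(1/\tau))$ gradients reduce the suboptimality by a factor $\tau$. In high dimension, that many are necessary.

## 7 Discussion and Conclusion

On convex losses with a hidden scaling, per-coordinate prediction can skip all but about $\kappa\log K$ of $K$ gradient steps, and no predictor can do much better. Averaged random probes take the place of the two optimizer motions, and logarithmically many corrections take the place of one.

The results concern gradient descent. They do not cover the changing state of AdamW or Muon, nonconvex losses, or noisy gradients. We have not optimized constants or run experiments. We also leave open the $\log\log K$ gap, the optimal dependence on $\varepsilon$, and the optimal cost on quadratics, since our hard losses are not quadratic.

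## A Calibration: One Round and Its Iteration

We use two standard facts. An $\ell$-Lipschitz real function of a standard Gaussian vector has variance at most $\ell^2$, and it exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$. For $\iota\le1$, the unit sphere of $\mathbb R^b$ has an $\iota$-net of size at most $(3/\iota)^b$.

**Lemma 1 (One round).** *Suppose $D/\kappa\preceq\nabla^2F\preceq D$ everywhere, $D\preceq\hat D\preceq rD$, and $r\ge\kappa$. If $M\ge C\kappa\log(2dr/\delta)$, then with probability at least $1-\delta$, update (2) produces a scaling $\hat D'$ with*
$$D\preceq\hat D'\preceq162\sqrt{\kappa r}\,D.$$

*Proof.* Changing variables, assume $\hat D=I$, so that $I/r\preceq D\preceq I$. Fix a block, with true scaling $B$, and a unit vector $v\in\mathbb R^b$. Write
$$\beta=v^\top Bv,\qquad g=\mathbf Gv,\qquad y=\mathbf Yv,\qquad t=p/(32\kappa).$$

We first bound $y$. For any Hessian $H$ of $F$, unit vector $e\in\mathbb R^a$, and parameter direction $u$, Cauchy–Schwarz for $H$ gives
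$$|\langle ev^\top,Hu\rangle|\le\sqrt\beta\,\|u\|.$$
So $y$ is a $\sqrt{2\beta}$-Lipschitz function of all the probes. It has mean zero, because $G$ and $G'$ have the same law. The variance bound on each entry gives $\mathbb E\|y\|^2\le2\beta p$. Concentration then gives $\|y\|^2\le8\beta p$, except with probability $e^{-p/2}$.

Next we separate signal from interference. The vector $g$ is standard Gaussian. It is independent of $\mathbf G(I-vv^\top)$, the other blocks, and all the $G'$. Condition on these, and write $y=y_0+z$, where $y_0$ is the value of $y$ at $g=0$.

As a function of $g$, the sum of $\hat F(G)$ over the probes has Hessian between $(\beta/\kappa)I$ and $\beta I$. The vector $z$ is the change in its gradient from $0$ to $g$. Hence $s=\langle g,z\rangle$ satisfies
$$\beta\|g\|^2/\kappa\le s\le\beta\|g\|^2,\qquad \|z\|^2\le\beta s.$$
Gaussian and chi-squared tail bounds show that, except with probability $5e^{-t}$,
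$$\|y\|^2\le8\beta p,\qquad p/2\le\|g\|^2\le2p,\qquad|\langle g,y_0\rangle|\le\sqrt{2t}\,\|y_0\|.$$
On this event,
$$|\langle g,y_0\rangle|\le\sqrt{2t}\,\big(\|y\|+\sqrt{\beta s}\big)\le\alpha\|y\|^2+\frac t{2\alpha}+\frac s2+t\beta.$$
Substitute this into $p\,v^\top Sv=s+\langle g,y_0\rangle+\alpha\|y\|^2$. Since $\alpha\ge1$,
$$\beta-\frac1{8\alpha}\ \le\ 8\kappa\,v^\top Sv\ \le\ 160\kappa\alpha\beta+\frac1{8\alpha}. \tag{5}$$

Now take a net of mesh $\iota=1/(10^4r)$ in each block. Because $a\ge b$, we have $t\ge Mb/(32\kappa)$. A union bound therefore gives (5) on all the nets with probability at least $1-\delta$.

The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Thus $\|8\kappa S\|\le322\kappa\alpha$, and both $8\kappa S-B$ and $160\kappa\alpha B-8\kappa S$ have norm at most $500\kappa\alpha$. Passing from the net to the sphere costs at most $1000\iota\kappa\alpha=1/(10\alpha)$ in (5). Using $I\preceq rB$, we conclude that
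$$B\preceq8\kappa S+I/\alpha\preceq(160\kappa\alpha+2r/\alpha)B=162\sqrt{\kappa r}\,B.\qquad\square$$

**Corollary 1 (Calibration).** *Suppose $D/\kappa\preceq\nabla^2F\preceq D$ and $\lambda I\preceq\nabla^2F\preceq Q\lambda I$, with $\kappa$, $\lambda>0$, and $Q\ge\max\{\kappa,16\}$ known. Then $O(\kappa\log(dQ/\delta)\log\log Q)$ gradients produce, with probability at least $1-\delta$, a scaling satisfying $D\preceq\hat D\preceq C\kappa D$.*

*Proof.* The hypotheses give $\lambda I\preceq D\preceq\kappa Q\lambda I$. Start from $\hat D=\kappa Q\lambda I$ and $r=\kappa Q$. Each round replaces $r/(162^2\kappa)$ by its square root, so this ratio is at most two after $\lceil\log_2\log_2Q\rceil$ rounds. Divide $\delta$ equally among the rounds. $\square$

## B Endpoint Prediction: Exact Jumps and Inexact Solves

### B.1 Exact jumps

Let $x_0=\theta_0$. Let $y_j$ minimize $f(y)+\|y-x_j\|^2/(2(k_j-1))$, with $y_j=x_j$ if $k_j=1$. Put
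$$g_j=\nabla f(y_j),\qquad x_{j+1}=y_j-g_j=x_j-k_jg_j.$$

**Lemma 2 (Endpoint error).** *For the mesh (3), let $V=\sum_{j<J}(n_{j+1}^2-n_j^2)\|g_j\|^2$. Then*
$$\|\theta_K-x_J\|^2\le\gamma^2V,\qquad V\le\|x_J-\theta_0\|^2.$$

*Proof.* We use the classical fact that a gradient step $Tz=z-\nabla f(z)$ is a proximal step for another convex function. Define
$$\varphi(x)=\sup_z\big\{f(z)-\tfrac12\|\nabla f(z)\|^2+\langle\nabla f(z),x-Tz\rangle\big\}.$$
The standard inequality
$$f(w)\ge f(z)+\langle\nabla f(z),w-z\rangle+\tfrac12\|\nabla f(w)-\nabla f(z)\|^2$$
says that at $x=Tw$ the supremum is attained at $z=w$. Hence $\nabla f(w)\in\partial\varphi(Tw)$. In particular, $g_j\in\partial\varphi(x_{j+1})$ and $\nabla f(\theta_{n-1})\in\partial\varphi(\theta_n)$.

Since $k_0=1$, we have $x_1=\theta_1$. For $j\ge1$ and $n_j\le n\le n_{j+1}$, set $u_n=x_j-(n-n_j)g_j$ and $e_n=\theta_n-u_n$. Let
$$E_j(u)=\varphi(u)-\varphi(x_{j+1})-\langle g_j,u-x_{j+1}\rangle\ge0.$$
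For $n_j<n\le n_{j+1}$, the two subgradient inequalities give
$$\|e_n\|^2-\|e_{n-1}\|^2\le2\langle g_j-\nabla f(\theta_{n-1}),\theta_n-u_n\rangle\le2E_j(u_n).$$
By convexity, $E_j(u_n)\le(n_{j+1}-n)E_j(x_j)/k_j$. So jump $j$ increases the squared error by at most $(k_j-1)E_j(x_j)$. Moreover,
$$0\le E_j(x_j)\le k_j\langle g_{j-1}-g_j,g_j\rangle\le\frac{k_j}2\big(\|g_{j-1}\|^2-\|g_j\|^2\big).$$
Since $k_j(k_j-1)/2\le\gamma^2n_j^2$, summation by parts yields
$$\|e_K\|^2\le\gamma^2\sum_{j=1}^{J-1}n_j^2\big(\|g_{j-1}\|^2-\|g_j\|^2\big)\le\gamma^2V.$$

For the second claim, the subgradient inequalities give
$$\langle g_j,x_{j+1}-x_J\rangle\ge\varphi(x_{j+1})-\varphi(x_J)\ge\sum_{i>j}k_i\|g_i\|^2.$$
Therefore
$$\|x_j-x_J\|^2-\|x_{j+1}-x_J\|^2\ge k_j^2\|g_j\|^2+2k_j\sum_{i>j}k_i\|g_i\|^2.$$
Summing over $j$ gives $\|x_0-x_J\|^2\ge V$. $\square$

### B.2 Inexact solves and total cost

Suppose $P/\chi\preceq\nabla^2\Phi\preceq P$ for a known matrix $P\succ0$ and a known $\chi$. Then $s$ steps of Nesterov's method in the metric $P$ multiply $\Phi-\min\Phi$ by at most $2e^{-s/\sqrt\chi}$ (Nesterov, 2004, Section 2.2).

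**Theorem 1 (Prediction cost).** *Let $K\ge16$ and $\varepsilon,\delta\in(0,1)$. Under Assumption 1, Algorithm 1 is $\varepsilon$-accurate with probability at least $1-\delta$, and its cost is at most (4). If $D$ is known, then*
$$O\big(\sqrt\kappa\,\varepsilon^{-1}\log K\cdot\log(\varepsilon^{-1}\log K)\big)$$
*gradients suffice deterministically.*

*Proof.* Apply Corollary 1 with $\lambda=1/K$ and $Q=K+1$, and assume that it succeeds. Then $D\preceq\hat D\preceq rD$ with $r=O(\kappa)$. For $h=k_j-1\in[1,K]$, Eq. (1) gives
$$\frac{\hat D+I/h}{2\kappa r}\preceq\frac D{2\kappa}+\frac I{2h}\preceq\nabla^2\Phi_j\preceq\hat D+I/h.$$
So $O(\sqrt{\kappa r}\log(J/\varepsilon))$ steps multiply the gap in $\Phi_j$ by at most $\omega=\varepsilon^2/(800J^2)$.

Let $R=\|\theta_K-\theta_0\|$. Lemma 2 implies
$$\|\theta_K-x_J\|\le\varepsilon R/3,\qquad k_j\|g_j\|\le\sqrt V\le2R.$$
Put $\sigma=\varepsilon R/(2J)$. Let $\Delta_j=\Phi_j(\hat y_j)-\min\Phi_j$, with $\Delta_j=0$ when $k_j=1$. We prove by induction that
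$$\|\hat x_j-x_j\|\le j\sigma\quad(j\le J),\qquad2k_j\Delta_j\le\sigma^2\quad(j<J). \tag{6}$$
Both hold at $j=0$. Assume them at $j$. Let $y$ be the exact minimizer of $\Phi_j$, or $\hat x_j$ if $k_j=1$, and put $g=\nabla f(y)$. Strong convexity gives $\|\hat y_j-y\|\le\sigma$. The proximal map and $T$ are nonexpansive, so
$$\|\hat x_{j+1}-x_{j+1}\|\le(j+1)\sigma,\qquad k_j\|g\|\le2R+2j\sigma\le3R.$$

It remains to bound $\Delta_{j+1}$ when $k_{j+1}>1$. A gradient step does not increase $f$, and $f$ lies above its tangent plane at $y$. Hence
$$
\begin{aligned}
f(\hat x_{j+1})&\le f(y)+\tfrac12k_j\|g\|^2+\Delta_j,\\
\min\Phi_{j+1}&\ge f(y)-\|g\|\,\|\hat x_{j+1}-y\|-\tfrac12k_{j+1}\|g\|^2.
\end{aligned}
$$
Here $\|\hat x_{j+1}-y\|\le\sigma+\|g\|$, and (3) gives $k_{j+1}\le3k_j$. Thus
$$k_{j+1}\big(\Phi_{j+1}(\hat x_{j+1})-\min\Phi_{j+1}\big)\le3k_j\big(3k_j\|g\|^2+\Delta_j+\sigma\|g\|\big)\le100R^2.$$
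It follows that $2k_{j+1}\Delta_{j+1}\le200\omega R^2=\sigma^2$, which proves (6).

The final error is at most $\varepsilon R/3+J\sigma\le\varepsilon R$. Adding the cost of the $J$ jumps to that of calibration gives (4). If $D$ is known, use $\hat D=D$ and $r=1$. $\square$

## C Lower Bound: Hiding the Scaling Along a Chain

We start from a chain with condition number of order $m^4$. We embed it so that a hidden diagonal scaling reduces this to order $m^2$, while each query exposes only one link.

Fix integers $m\ge2$, $n\ge2m$, and $K$ with
$$K\ge C_0m^4e^{8n/m}, \tag{7}$$
where $C_0$ is a large absolute constant. Put $N=nm$ and $\mu=m^{-2}$. Then $2m^2\le N\le K$.

### C.1 The chain and its truncations

Divide $\{1,\dots,N\}$ into $n$ consecutive groups of size $m$. For $t<N$, put $w_t=m^2$ if $t$ and $t+1$ share a group, and $w_t=m$ otherwise. Put $w_N=0$. Define
$$\vartheta_t=\frac{w_t}{w_t+m},\qquad\nu_t=1-\mu+\frac{m^2}{w_t+m}.$$
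Define symmetric matrices by
$$y^\top Ay=\sum_{t<N}w_t(y_{t+1}-y_t)^2+\mu\|y\|^2,\qquad y^\top G_ty=(w_t+m)(y_{t+1}-\vartheta_ty_t)^2,$$
with $G_N=0$. The truncations of the chain are
$$A_k=A+\sum_{t\ge k}(\nu_te_te_t^\top-G_t),\qquad A_{N+1}=A.$$
Since $w_t+\mu+\nu_t-w_t\vartheta_t=m+1$, expanding gives, for $k\le N$,
$$y^\top A_ky=\sum_{t<k}\big[w_t(y_{t+1}-y_t)^2+\mu y_t^2\big]+(m+1)y_k^2+\sum_{t>k}y_t^2. \tag{8}$$

Let $\Pi$ average within each group, and put $D_0=\Pi+m^2(I-\Pi)$. The range of $\Pi$ is the piecewise constant coarse space familiar from deflation (Nicolaides, 1987).

**Lemma 3 (Conditioning and decay).** *For every $k$,*
$$A_k\succeq\tfrac\mu2D_0,\qquad A+\operatorname{diag}(\nu)\preceq16D_0.$$
*The vector $y^*=A^{-1}e_1$ is positive and decreasing, and*
$$y_1^*\ge\tfrac12,\qquad y_N^*\ge e^{-4n/m}y_1^*,\qquad\|y^*\|\le\min\{m^2,\sqrt2\,m\,y_1^*\}.$$

*Proof.* For $s,t$ in one group, $(y_s-y_t)^2$ is at most $m$ times the sum of the squared increments between them. On a group lying before $k$, the internal links in (8) therefore bound $\|(I-\Pi)y\|^2$, and the terms $\mu y_t^2$ bound $\mu\|\Pi y\|^2$. On the group containing $k$, with sums restricted to that group,
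$$\sum_{t\le k}y_t^2\le2my_k^2+2m^2\sum_{t<k}(y_{t+1}-y_t)^2.$$
After $k$, the form (8) is the identity. Since $\mu D_0=\mu\Pi+(I-\Pi)\preceq I$, the first bound follows.

For the second bound, the internal links contribute at most $4D_0$. Each $my_t^2$ is at most twice the $D_0$-form of its group, so the links between groups contribute at most $8D_0$. Also $\mu+\nu_t\le2+m\mathbf 1_{m\mid t}$, which contributes at most $4D_0$.

Set $s_N=\mu$ and $s_t=\mu+w_ts_{t+1}/(w_t+s_{t+1})$. Substitution into $Ay=e_1$ verifies that
$$y_1^*=\frac1{s_1},\qquad y_{t+1}^*=\frac{w_t}{w_t+s_{t+1}}\,y_t^*.$$
Backward induction, using $w_t\le m^2$, gives $s_t\le1+\mu\le2$. The bounds on $y_1^*$ and $y_N^*$ follow, because $\sum_{t<N}1/w_t\le2n/m$. Summing the equations gives $\sum_ty_t^*=m^2$. Hence $\|y^*\|\le m^2$ and $\|y^*\|^2\le m^2y_1^*\le2m^2(y_1^*)^2$. $\square$

### C.2 Hidden directions that respect the coordinates

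Let $q=K^{45}$ and give each group its own set of $qm$ coordinates, so that $d=Nq\le K^{46}$. Independently for each group, draw a uniform sign vector $\xi$ and a uniform ordering of its coordinates. For $1\le t\le m$, let $E_t$ consist of the first $\lceil qm/t\rceil$ coordinates, and put
$$\Gamma_0=0,\qquad\Gamma_t=\frac{\sqrt q}{|E_t|}\,\xi\odot\mathbf 1_{E_t},\qquad u_t=\frac{\Gamma_t-\Gamma_{t-1}}{\|\Gamma_t-\Gamma_{t-1}\|}.$$
List these vectors, group by group, as the columns $u_1,\dots,u_N$ of $U$. Let $D$ be diagonal, equal to $1$ on the set $E_m$ of each group and to $m^2$ elsewhere.

**Lemma 4 (Embedding).** *The columns of $U$ are orthonormal, their span is $D$-invariant, and $\frac12D_0\preceq U^\top DU\preceq2D_0$. If $x$ is determined by $u_1,\dots,u_{k-1}$, then for every $t\ge k$,*
$$\mathbb E\big[\langle u_t,x\rangle^2\mid u_1,\dots,u_{k-1}\big]\le2\|x\|^2/q.$$

*Proof.* Work within one group. For $1\le s\le t$, we have $\langle\Gamma_s,\Gamma_t\rangle=q/|E_s|$. So the increments are orthogonal, with squared lengths $1/m+O(1/q)$.

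The restriction of every $\Gamma_t$ to $E_m$ is a multiple of the unit vector $\Gamma_m$. Hence $D$ acts on their span as $m^2I-(m^2-1)\Gamma_m\Gamma_m^\top$. In the basis $(u_t)$, the vector $\Gamma_m$ is within $O(m/q)$ of the constant unit vector. Thus $\|U^\top DU-D_0\|=O(m^3/q)$, which suffices because $D_0\succeq I$.

If no vector of the group is given, its random signs and ordering make the conditional expectation at most $\|x\|^2/(qm)$. If the first $s\ge1$ vectors are given, they determine exactly $\xi,E_1,\dots,E_s$. For each later $t$, the vector $\xi\odot u_t$ is then a uniformly permuted unit vector on $E_s$ with sum zero. The conditional expectation is therefore at most $\|x\|^2/(|E_s|-1)$. $\square$

### C.3 The hard loss

We now switch off the undiscovered part of the chain while preserving both curvature bounds. Fix two smooth functions:

- An even function $h$ with $h(z)=z^2/2$ on $[-1,1]$, $0\le h''\le1$, and $h''=0$ outside $[-2,2]$.
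- A cutoff $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

Write $h_a(z)=a^2h(z/a)$, so that $|h_a'|\le2a$. With $\zeta=K^{-10}$ and $\chi_t(z)=\prod_{s\ge t}\chi(z_s/\zeta)$, define
$$\psi(z)=\sum_{t\le N}\nu_th_{2\zeta}(z_t)-\sum_{t<N}\chi_t(z)(w_t+m)\,h_{\zeta^2}(z_{t+1}-\vartheta_tz_t).$$
The hard loss is
$$F(x)=\tfrac12\|x\|^2+\tfrac12y^\top(A-I)y-y_1+\rho^2\psi(y/\rho), \tag{9}$$
where $y=U^\top x$ and $\rho=\sqrt{1+\|x\|^2}$. The factor $\rho$ prevents very large queries from exposing the chain.

**Lemma 5 (Properties of the hard loss).**

1. *Everywhere, $\frac\mu8D\preceq\nabla^2F\preceq40D$.*
2. *The minimizer $x^*$ is within $O(K^{-6})$ of $Uy^*$, and $F(0)-F(x^*)\le y_1^*$.*
3. *Let $v$ be the unit vector along the part of $Uy^*$ in the last $m$ groups. If an algorithm makes at most $(n-m)m$ value, gradient, and Hessian queries and returns $\hat x$, then $|\langle v,\hat x\rangle|\le\|\hat x\|/10$ with probability at least $9/10$.*

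*Proof.* **(1)** Put $z=y/\rho$, so that $\|z\|\le1$. The terms of $\nabla^2\psi$ that do not differentiate a cutoff sum to
$$H(z)=\sum_t\nu_th_{2\zeta}''(z_t)e_te_t^\top-\sum_{t<N}\chi_t(z)\,h_{\zeta^2}''(z_{t+1}-\vartheta_tz_t)\,G_t.$$
On the support of $\chi_t$, the corresponding $h_{\zeta^2}$ has value $O(\zeta^3)$ and derivative $O(\zeta^2)$. Also $\|\nabla\chi_t\|=O(\sqrt N/\zeta)$ and $\|\nabla^2\chi_t\|=O(N/\zeta^2)$. Each nonzero term of $H(z)$ involves only coordinates with $|z_t|\le4\zeta$. Consequently,
$$|\psi|+\|\nabla\psi\|+\|\nabla^2\psi-H(z)\|+\|\nabla^2\psi\,z\|=O(N^3\zeta)=O(K^{-7}). \tag{10}$$

The function $P(y,\rho)=\rho^2\psi(y/\rho)$ has derivatives
$$
\begin{gathered}
P_y=\rho\nabla\psi,\qquad P_\rho=\rho(2\psi-\langle\nabla\psi,z\rangle),\qquad P_{yy}=\nabla^2\psi,\\
P_{y\rho}=\nabla\psi-\nabla^2\psi\,z,\qquad P_{\rho\rho}=2\psi-2\langle\nabla\psi,z\rangle+z^\top\nabla^2\psi\,z.
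\end{gathered}
$$
Since $\|\nabla\rho\|\le1$ and $\|\nabla^2\rho\|\le1/\rho$, the chain rule and (10) give
$$\nabla^2F=I-UU^\top+U(A+H(z))U^\top+O(K^{-7}).$$

Let $k\le N+1$ be the least index such that $|z_s|\le2\zeta$ for all $s\ge k$. Then $\chi_t(z)=0$ for $t<k$, and $h_{2\zeta}''(z_t)=1$ for $t\ge k$. Therefore
$$A_k\preceq A+H(z)\preceq A+\operatorname{diag}(\nu).$$
On the range of $U$, Lemmas 3 and 4 place the main term of $\nabla^2F$ between $\frac\mu4D$ and $32D$. On the orthogonal complement, which is also $D$-invariant, the main term is $I$, and $\mu D\preceq I\preceq D$. Absorbing the $O(K^{-7})$ error proves (1).

**(2)** The quadratic part of (9) has minimum $-y_1^*/2$, attained at $Uy^*$. At that point $\rho=O(m^2)$, so $\|\nabla F\|=O(m^2K^{-7})$. Strong convexity gives $\|x^*-Uy^*\|=O(m^4K^{-7})=O(K^{-6})$. Finally, $F(0)=0$, and $P=O(K^{-6})$ at $x^*$.

**(3)** Suppose that $x$ satisfies
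$$\sum_{t\ge k}\langle u_t,x\rangle^2<\zeta^4\rho^2/4. \tag{11}$$
Near $x$, every factor $\chi(z_s/\zeta)$ with $s\ge k$ equals one, and every term of $\psi$ with $t\ge k$ is exactly quadratic. These terms turn $A$ into $A_k$ in (9). By (8), the matrix $A_k-I$ involves only the first $k$ indices, and so do the remaining terms of $\psi$. Thus $F$ agrees near $x$ with a function $F_k$ determined by $u_1,\dots,u_k$.

Fix the algorithm's internal randomness, and simulate it by answering query $k$ with $F_k$. That query depends only on $u_1,\dots,u_{k-1}$. By Lemma 4 and Markov's inequality, it violates (11) with probability at most $8N/(q\zeta^4)$. The simulated and real runs therefore agree except with probability $8N^2/(q\zeta^4)\le8K^{-3}$.

The simulated output $\hat x$ is independent of the last $m$ groups. Their random signs and orderings give $\mathbb E[\langle v,\hat x\rangle^2\mid\hat x]\le\|\hat x\|^2/q$. A second use of Markov's inequality proves (3). $\square$

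### C.4 From the hidden chain to the endpoint

**Theorem 2 (Lower bound).** *Let $\kappa\ge C$ and $K\ge C\kappa^2$. For some $d\le K^{46}$, there is a distribution over losses satisfying Assumption 1 with $1\times1$ blocks such that the following holds. Every randomized predictor making at most $c\kappa\log(K/\kappa^2)$ value, gradient, and Hessian queries is $\frac12$-accurate with probability at most $1/10$.*

*Proof.* Take
$$m=\lfloor\sqrt{\kappa/320}\rfloor,\qquad n=\Big\lfloor\frac m8\log\frac K{C_0m^4}\Big\rfloor.$$
For large $C$, these satisfy $m\ge2$, $n\ge2m$, and (7). Moreover, $(n-m)m\ge c\kappa\log(K/\kappa^2)$.

Let $\Sigma$ multiply the coordinates of the last $m$ groups by $\Lambda=20e^{4n/m}$ and fix the others. Define
$$f(\theta)=\frac{F(\Sigma^{-1}\theta)}{40m^2},\qquad\theta_0=0.$$
By Lemma 5(1), $f$ satisfies Assumption 1 with condition bound $320m^2\le\kappa$. It is also strongly convex with parameter $1/(320m^4\Lambda^2)$. By (7), its minimizer $\theta^*=\Sigma x^*$ therefore satisfies $\|\theta_K-\theta^*\|\le\|\theta^*\|/100$.

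The part of $\Sigma Uy^*$ in the last $m$ groups is $\ell v$, where Lemma 3 gives
$$\ell\ge\Lambda\,m\,y_N^*\ge20\,m\,y_1^*.$$
The remaining part has norm at most $\sqrt2\,my_1^*<0.071\ell$. Together with Lemma 5(2), this yields $\|\theta_K-\ell v\|\le\ell/10$. A $\frac12$-accurate output must consequently lie within $0.65\ell$ of $\ell v$.

Queries to $f$ are equivalent to queries to $F$, since $\Sigma$ is not random. Lemma 5(3) thus gives $|\langle v,\hat\theta\rangle|\le\|\hat\theta\|/10$ with probability at least $9/10$. On that event, $\|\hat\theta-\ell v\|\ge\sqrt{0.99}\,\ell$, so the output is not $\frac12$-accurate. $\square$

**Corollary 2 (Minimization with an unknown scaling).** *Consider losses $F$ satisfying the hypotheses of Corollary 1, and the task of finding $\hat x$ with*
$$F(\hat x)-\min F\le\tau\,(F(0)-\min F),\qquad0<\tau\le\tfrac12.$$
*With probability at least $1-\delta$, this can be done with*
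$$O\big(\kappa\log(1/\tau)+\kappa\log(dQ/\delta)\log\log Q\big)$$
*gradients. For $\kappa\ge C$ and $\tau\le c$, success with probability above $1/10$ requires $\Omega(\kappa\log(1/\tau))$ queries. The lower bound holds with diagonal scalings, $Q\le\kappa^2$, and a dimension polynomial in $\kappa/\tau$.*

*Proof.* Corollary 1 gives a metric in which the condition number is $O(\kappa^2)$. Nesterov's method in that metric proves the upper bound.

For the lower bound, use the loss (9) with $m=\lfloor\sqrt{\kappa/320}\rfloor$ and $K=\lceil C_0m^4e^{8n/m}\rceil$. Apply Lemma 5(3) to the restriction of the output to the last $m$ groups. After at most $(n-m)m$ queries, with probability at least $9/10$,
$$\|\hat x-x^*\|\ge0.99\,m\,y_N^*-O(K^{-6})\ge\tfrac12m\,y_N^*.$$
Strong convexity, Lemma 3, and Lemma 5(2) then give
$$F(\hat x)-F(x^*)\ge\frac{(y_N^*)^2}{64}\ge\frac{e^{-8n/m}}{128}\,\big(F(0)-F(x^*)\big).$$
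Choosing $n=\lfloor\frac m8\log\frac1{256\tau}\rfloor$ completes the proof. $\square$
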